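# The Worst Case of the Dual Algorithm for Optimisation over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function with a positive coefficient attains its maximum over the non-dominated set of a multi-objective linear programme at a so-called incomplete vertex of the upper image. The dual algorithm of Liu and Ehrgott exploits this by cutting only along the boundary of the weight simplex. We determine its worst case. For a fixed number $p\ge 3$ of objectives and an upper image with at most $N$ facets, the polyhedron maintained by the algorithm has $\Theta(N^{\lfloor (p-1)^2/4\rfloor})$ vertices in the worst case, although the polyhedron it approximates has at most $N$. The lower bound holds for every starting point and every order of the cuts, provided that the weighted sum problems return non-dominated points, as is needed for correctness. On the same instances, complete enumeration by Benson's algorithm with basic dual solutions stores only $O(N^{\lfloor p/2\rfloor})$ vertices, which is asymptotically fewer for $p\ge5$. We also prove that the largest possible number of facets of the convex hull of the non-dominated set is $\Theta(N^{\lfloor (p-1)^2/4\rfloor})$.

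**Keywords:** Multi-objective linear programming, optimisation over the efficient set, objective space algorithm, lower bound, convex hull.

## 1. Introduction

An optimisation problem with several objectives usually has many efficient solutions, of which only one can be implemented. If the decision maker's preferences are described by a function of the objective values, making this choice amounts to maximising that function over the non-dominated set. The resulting problem is nonconvex even when all data are linear, and it has a long history [3, 16]. One can always solve the linear case by enumerating all non-dominated vertices. The purpose of a specialised algorithm is to do less work than that.

Liu and Ehrgott [14] proposed a geometric way to save work. They showed that, unless the problem reduces to a linear programme, an optimal solution is found at an incomplete vertex of the upper image. Their dual algorithm therefore refines an outer approximation of the dual polyhedron only above the boundary of the weight simplex. In experiments with up to five objectives it was the fastest method on the largest instances. This raises the question of how much the restriction to the boundary can be guaranteed to save.

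We show that the restriction can increase the work by far more than it saves. Let $p\ge3$ be the number of objectives and let $N$ bound the number of facets of the upper image. Sections 2 and 3 introduce the notation and the algorithms, and Section 4 discusses earlier bounds. In Section 5 we identify exactly which incomplete vertices can be optimal and deduce that, for fixed $p$, the polyhedra of the dual algorithm have $O(N^{\lfloor (p-1)^2/4\rfloor})$ vertices. Section 6 contains the main result, a family of instances that attains this bound in every execution in which the weighted sum problems return non-dominated points. The exponent is thus quadratic in $p$, whereas the upper image has only $O(N^{\lfloor p/2\rfloor})$ faces. The same construction determines the worst-case number of facets of the convex hull of the non-dominated set. Section 7 compares the algorithms. With five objectives, the dual algorithm stores $\Omega(N^4)$ vertices on instances where complete enumeration needs to store $O(N^2)$.

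## 2. Preliminaries

Inequalities between vectors are componentwise. We write $e^j$ for the $j$-th unit vector, $e$ for the vector of ones and $\|\cdot\|$ for the maximum norm. A multi-objective linear programme (MOLP) is a problem

$$\min\{Cx: x\in\mathcal X\},\tag{1}$$

where $C$ has $p$ rows and $\mathcal X$ is a nonempty polytope. Its upper image is $\mathcal P:=\{Cx:x\in\mathcal X\}+\mathbb R^p_{+}$. A point $y\in\mathcal P$ is non-dominated if no other $y'\in\mathcal P$ satisfies $y'\le y$. The non-dominated set $\mathcal P_N$ and the vertex set $V_{\mathcal P}$ satisfy $V_{\mathcal P}\subseteq\mathcal P_N\subseteq\operatorname{conv}V_{\mathcal P}$. For $\mu\in\mathbb R^p$ we consider

$$\max\{\mu^Ty:y\in\mathcal P_N\}.\tag{2}$$

Every unbounded face of $\mathcal P$ has some $e^j$ as a recession direction.

**Definition 1.** *A vertex $y$ of $\mathcal P$ is incomplete if it lies on an unbounded proper face of $\mathcal P$. It is a ray vertex if $y+\mathbb R_+e^j$ is an edge of $\mathcal P$ for some $j$.*

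Ray vertices are incomplete. Theorem 5 of [14] states that (2) has an optimal incomplete vertex whenever $\mu\not\le0$.

Our instances have a special form. Let $Ay\ge b$ be a system in $\mathbb R^p$ whose rows are nonnegative and nonzero, and which includes a lower bound on every coordinate. Its solution set is a pointed polyhedron with recession cone $\mathbb R^p_+$. If $b_0>e^Ty$ at all its vertices, this polyhedron is the upper image of

$$\min\{x: Ax\ge b,\ e^Tx\le b_0\}.\tag{3}$$

We call (3) an *explicit* MOLP. It has $p$ variables, and $C$ is the identity matrix.

Throughout the paper $p\ge3$ and

$$r:=\lfloor (p-1)/2\rfloor,\qquad k:=\lfloor p/2\rfloor,$$

so that $r+k=p-1$ and $rk=\lfloor (p-1)^2/4\rfloor$. Asymptotic notation refers to fixed $p$ unless stated otherwise. We use the upper bound theorem in the following form.

**Theorem 1** [15]. *For fixed $n$, a polyhedron in $\mathbb R^n$ defined by $N$ inequalities has $O(N^{\lfloor n/2\rfloor})$ faces. The same holds for the convex hull of $N$ points in $\mathbb R^n$.*

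## 3. Outer Approximation Algorithms for Problem (2)

### 3.1. *The brute force and primal algorithms*

Benson's algorithm, in the version of [12], starts with a translate of $\mathbb R^p_+$ containing $\mathcal P$. It tests a vertex $y$ of the current polyhedron by solving

$$\min\{z: x\in\mathcal X,\ Cx\le y+ze\}.\tag{4}$$

If $y\notin\mathcal P$, an optimal dual solution of (4) gives a valid inequality that cuts off $y$.

By the brute force algorithm we mean running Benson's algorithm to completion and evaluating $\mu^Ty$ on $V_{\mathcal P}$. The primal algorithm of [14] always tests a vertex with the largest value of $\mu^Ty$. It also adds threshold cuts, which are lower bounds on $\mu^Ty$.

### 3.2. *The dual algorithm*

For $v\in\mathbb R^p$ let $\lambda(v):=(v_1,\dots,v_{p-1},1-\sum_{j<p}v_j)^T$. The lower image of the dual problem is

$$\mathcal D:=\{v:\lambda(v)\ge0,\ v_p\le\lambda(v)^Ty\text{ for all }y\in\mathcal P\}.$$

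Its vertices are in bijection with the facets of $\mathcal P$ [13]. Let $W_D$ be the set of those $v$ for which $\lambda(v)$ is nonnegative and has a zero component. Algorithm 1 restates Algorithm 4 of [14].

**Algorithm 1** (dual algorithm).

1. Choose $v^0$ with $\lambda(v^0)>0$, and an outcome $y^0$ of (1) minimising $\lambda(v^0)^Ty$.
2. Set $\mathcal S^0:=\{v:\lambda(v)\ge0,\ v_p\le\lambda(v)^Ty^0\}$ and $i:=1$.
3. While $\mathcal S^{i-1}$ has a vertex in $W_D\setminus\mathcal D$:
   - choose such a vertex $v^i$, and an outcome $y^i$ minimising $\lambda(v^i)^Ty$;
   - set $\mathcal S^i:=\mathcal S^{i-1}\cap\{v:v_p\le\lambda(v)^Ty^i\}$, update the vertex list and increase $i$.
4. Return a point $y^i$ with the largest value of $\mu^Ty^i$.

The minimisers cannot be chosen arbitrarily.

**Example 1.** Let the outcome set be the triangle with vertices $(1,0)$, $(0,1)$ and $(0,2)$, and let $\mu=(1,1)^T$. If $y^0=(1,0)$, the next weight vector is $(1,0)$. The dominated point $(0,2)$ is a minimiser for this weight vector. If it is selected, the algorithm returns the value 2, while the optimal value is 1.

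**Definition 2.** *A run of Algorithm 1 is an execution in which every $y^i$ is non-dominated. All other choices are arbitrary.*

## 4. A Review of Related Bounds

### 4.1. *Intermediate polyhedra*

Algorithm 1 is a restriction of the dual variant of Benson's algorithm [10]. Bökler and Mutzel [5] analysed that variant by applying the upper bound theorem to its intermediate polyhedra. Applying the theorem once to $\mathcal P$ and once to $\mathcal S^i$ gives a bound of $O(N^{k^2})$ vertices. Our upper bound refines this argument. The main question is whether two successive applications of the upper bound theorem can both be tight, given that the points in the second application are determined by only $N$ inequalities.

Csirmaz [9] describes algorithms of Benson type as incremental convex hull algorithms and notes that their intermediate polyhedra may be large. For convex hull algorithms, Avis, Bremner and Seidel [2] obtained growth with an exponent linear in the dimension under particular insertion rules. Bremner [6] constructed $p$-dimensional polytopes with $N$ facets for which every insertion order produces $N^{\Omega(\sqrt p)}$ intermediate facets. Our exponent is quadratic in $p$ and exact. It applies to all orders permitted by Algorithm 1, but not to arbitrary insertion orders. We know of no earlier lower bound with a quadratic exponent for an algorithm of Benson type.

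### 4.2. *Related constructions*

Amenta and Ziegler [1] proved that a planar projection of an $n$-dimensional polytope with $N$ facets can have $\Theta(N^{\lfloor n/2\rfloor})$ vertices. Proposition 4 is a version of this result for functions. We prove it with the sawtooth identity for the square function, whose binary form is used by Yarotsky [17].

Conforti, Di Summa and Faenza [8] found two polytopes with $O(p^2)$ facets whose joint convex hull has $p^{\Omega(p)}$ facets as $p$ grows. Black and Xue [4] combine several linear images of a polyhedron with a large shadow into one polyhedron, in order to bound shadow simplex paths from below. We also combine such images, but position them so that the sizes of their shadows multiply.

For $\mu=e^j$, the reduction to the boundary of the weight simplex goes back to the work of Ehrgott and Tenfelde-Podehl [11] on the nadir point.

## 5. The Upper Bounds

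### 5.1. *Properties of ray vertices*

The optimality criterion of the simplex method gives the sharpest form of the reduction to incomplete vertices.

**Proposition 1.** *If $\mu\not\le0$ and the vertex $y$ is optimal for (2), then $y+\mathbb R_+e^j$ is an edge of $\mathcal P$ for some $j$ with $\mu_j>0$. Conversely, every ray vertex is the unique optimal solution of (2) for some $\mu\not\le0$.*

*Proof.* The function $\mu^Ty$ is unbounded above on $\mathcal P$, so it increases along some edge leaving $y$. If that edge were bounded, its other endpoint would be a better solution of (2). Hence it has a direction $e^j$ with $\mu_j>0$.

Conversely, let the edge $y+\mathbb R_+e^j$ be the set of minimisers over $\mathcal P$ of a linear form with coefficient vector $\lambda$. Then $\lambda_j=0$, and $y$ is the only minimising vertex. For small $\delta>0$, it is therefore the only optimal vertex for $\mu=\delta e^j-\lambda$. Uniqueness follows from $\mathcal P_N\subseteq\operatorname{conv}V_{\mathcal P}$. □

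**Proposition 2.** *In every run of Algorithm 1, each ray vertex occurs among the points $y^i$. Each $y^i$ with $i\ge1$ lies on an unbounded proper face of $\mathcal P$, and the number of iterations is at most the number of such faces.*

*Proof.* Let $\mathcal S$ be the final polyhedron and let $y+\mathbb R_+e^j$ be an edge of $\mathcal P$. All vertices of the face $\{v\in\mathcal S:\lambda_j(v)=0\}$ lie in $W_D$, and hence in $\mathcal D$. The recession cone of this face is generated by $-e^p$, so the whole face lies in $\mathcal D$.

Choose $\lambda\ge0$ with $e^T\lambda=1$ whose set of minimisers over $\mathcal P$ is the given edge. Then $\lambda_j=0$, so the point $(\lambda_1,\dots,\lambda_{p-1},\min_i\lambda^Ty^i)$ lies in the face above and thus in $\mathcal D$. Consequently some $y^i$ lies on the edge. As $y^i$ is non-dominated, it equals $y$.

For $i\ge1$, the minimisers of $\lambda(v^i)^Ty$ over $\mathcal P$ form a proper face, which is unbounded because $\lambda(v^i)$ has a zero component. This face contains $y^i$. Since $v^i\in\mathcal S^{i-1}\setminus\mathcal D$, we have

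$$\lambda(v^i)^Ty^i<v^i_p\le\lambda(v^i)^Ty^l\qquad\text{for all }l<i.$$

The face therefore contains no earlier point, and different iterations give different faces. □

**Proposition 3.** *If $\mathcal P$ has at most $N$ facets, then it has $O(N^r)$ unbounded faces, and in particular $O(N^r)$ ray vertices.*

*Proof.* Let $b_0>e^Ty$ at all vertices. The hyperplane $e^Ty=b_0$ meets the relative interior of every unbounded face. Distinct unbounded faces thus give distinct faces of the section of $\mathcal P$ by this hyperplane. The section has dimension $p-1$ and at most $N$ facets, so Theorem 1 applies. □

### 5.2. *The dual algorithm and the convex hull*

**Theorem 2.** *Let $p\ge3$ be fixed and let $\mathcal P$ have at most $N$ facets.*

1. *Every run of Algorithm 1 has $O(N^r)$ iterations, and each of its polyhedra $\mathcal S^i$ has $O(N^{rk})$ vertices.*
2. *The polytope $\operatorname{conv}\mathcal P_N$ has $O(N^{rk})$ facets.*

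*Proof.* (1) Propositions 2 and 3 bound the number of iterations. Each $\mathcal S^i$ is therefore defined by $O(N^r)$ inequalities, and Theorem 1 applies.

(2) Let $\mathcal R$ be the convex hull of the ray vertices. By Proposition 3 and Theorem 1 it has $O(N^{rk})$ faces. If $\operatorname{conv}\mathcal P_N$ lies in a hyperplane, then $\mu^Ty$ is constant on it for some $\mu\not\le0$. Proposition 1 then gives $\operatorname{conv}\mathcal P_N=\mathcal R$.

Otherwise, consider a facet with outer normal $\mu$. If $\mu\le0$, its inequality is valid for $\mathcal P$ and defines a facet of $\mathcal P$, so there are at most $N$ such facets. If $\mu\not\le0$, all its vertices are ray vertices by Proposition 1, so it is a face of $\mathcal R$. □

## 6. The Lower Bounds

We first obtain a convex polygonal chain with $q^r$ segments from $O(q)$ inequalities. We then place $k$ slightly perturbed copies of this chain in independent directions. Every choice of one segment from each copy gives a supporting hyperplane, which yields $q^{rk}$ hyperplanes. Finally we build an upper image in which the points spanning these hyperplanes are ray vertices, and in which no unbounded proper face crosses them.

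The starting point $y^0$ could still lie beyond all these hyperplanes. We therefore construct two such families, so that no point lies beyond members of both.

Throughout this section $q\ge2$ is an integer and $d:=p-2$.

### 6.1. *A function with a long marginal*

Let $\phi_s$ be the piecewise linear interpolant of $t^2-t$ at the multiples of $q^{-s}$ in $[0,1]$, extended to $\mathbb R$ by continuing its first and last pieces. It is convex and 1-Lipschitz, it has $q^s$ pieces, and $\phi_s\ge-1/4$.

**Proposition 4.** *For every $\kappa\in(0,1]$ there is a function $\psi:\mathbb R^d\to\mathbb R$ with bounded lower level sets that is the maximum of at most $r(q+1)+3$ affine functions and satisfies*

$$m(t):=\min\{\psi(\xi):\xi_1=t\}=\begin{cases}-3t,&t\le0,\\ \kappa\phi_r(t),&0\le t\le1,\\ 3(t-1),&t\ge1.\end{cases}$$

*Proof.* Let $\tau$ interpolate the values $0,1,0,1,\dots$ at $0,1/q,\dots,1$, again continuing the first and last pieces. On each interval $[j/q,(j+1)/q]\subseteq[0,1]$,

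$$t^2-t-\phi_1(t)=\Big(t-\frac jq\Big)\Big(t-\frac{j+1}q\Big)=q^{-2}\big(\tau(t)^2-\tau(t)\big).$$

It follows that

$$\phi_{s+1}(t)=\phi_1(t)+q^{-2}\phi_s(\tau(t))\qquad(t\in\mathbb R).\tag{5}$$

Indeed, the two sides agree at the multiples of $q^{-s-1}$ in $[0,1]$, and they have breakpoints only at such multiples in $(0,1)$.

At each of the $q-1$ breakpoints of $\phi_1$, its slope increases by $2/q$, while the slope of $q^{-2}\tau$ changes by $\pm2/q$. Hence the two functions $\phi_1\pm q^{-2}\tau$ are convex and have $q+1$ pieces in total. Therefore

$$\chi(t,t'):=\phi_1(t)+q^{-2}|t'-\tau(t)|$$

is the maximum of $q+1$ affine functions.

Define $\omega_s:\mathbb R^{2s-1}\to\mathbb R$ by $\omega_1:=\phi_1$ and

$$\omega_{s+1}(t,\xi',\rho):=\max\{2\chi(t,\xi'_1)+\rho,\ 2q^{-2}\omega_s(\xi')-\rho\}.$$

Then $\omega_s$ is the maximum of at most $s(q+1)-1$ affine functions. We show by induction that its lower level sets are bounded and that minimising it over all variables except the first gives $\phi_s$. Both statements hold for $s=1$.

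The minimum of $\omega_{s+1}$ over $\rho$ is $\chi(t,\xi_1')+q^{-2}\omega_s(\xi')$. Since $\chi(t,\xi'_1)\ge\phi_1(t)$, an upper bound on $\omega_{s+1}$ bounds $t$ and $\xi'$, and then also $\rho$. Minimising further over $\xi'$ with $\xi_1'=t'$ gives

$$\phi_1(t)+q^{-2}\big(|t'-\tau(t)|+\phi_s(t')\big).$$

As $\phi_s$ is 1-Lipschitz, this is smallest at $t'=\tau(t)$, where it equals $\phi_{s+1}(t)$ by (5). This completes the induction.

We have $d\in\{2r-1,2r\}$. Put

$$\psi(\xi):=\max\{\kappa\omega_r(\xi_1,\dots,\xi_{2r-1}),\ -3\xi_1,\ 3(\xi_1-1)\},$$

and include the term $|\xi_d|-1$ in the maximum if $d=2r$. The formula for $m$ follows because $\phi_r$ is 1-Lipschitz, vanishes at 0 and 1, and is at least $-1/4$. □

### 6.2. *Combining the chains*

We write points of $\mathbb R^p$ as $(u,w,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$.

**Proposition 5.** *There exist $\epsilon\in(0,1]$, functions $F,G:\mathbb R^d\to\mathbb R$, and sets $\mathcal H^+,\mathcal H^-$ of affine functions of $(u,w)$ as follows. Each of $F$ and $G$ is the maximum of at most $2(r+1)(r(q+1)+3)$ affine functions, and $|\mathcal H^+|=|\mathcal H^-|=q^{rk}$. With $Z:=(G-F)/\epsilon$, every $h\in\mathcal H^\pm$ has these properties.*

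- *(i) $|h(u,w)\mp u_1|\le(1+\|(u,w)\|)/200$ for all $(u,w)$.*
- *(ii) $Z(u)\ge h(u,F(u))$ for all $u$.*
- *(iii) Equality holds in (ii) at $p$ affinely independent vertices $(u,F(u))$ of the epigraph of $F$. These vertices satisfy $Z(u)\ge3$ and $\|(u,F(u))\|\le65$.*

We call the points $(u,F(u),Z(u))$ in (iii) the *contact points* of $h$.

*Proof.* **Step 1: independent lines.** In $\mathbb R^d=\mathbb R^{r+k-1}$ define

$$a^1:=4e^1,\qquad a^2:=8e^1,\qquad a^i:=4e^1+4e^{i-1}\quad(3\le i\le r+1),$$

$$c^1:=e^1,\qquad c^i:=e^{r+i-1}\quad(2\le i\le k).$$

If $p$ is even, then $k=r+1$. If $p$ is odd, then $k=r$, and we set $c^{r+1}:=0$. Let $a^{-i}:=-a^i$, $c^{-i}:=-c^i$ and $I:=\{\pm1,\dots,\pm(r+1)\}$. The points $a^i$, $i\in I$, have mutual Euclidean distances at least 4. Put

$$T_i(u):=2(a^i)^Tu-\|a^i\|_2^2,\qquad \ell_i(t):=\big(a^i+tc^i,\ T_i(a^i+tc^i)\big).$$

Then $\|\ell_i(t)\|\le64+8|t|$ for all $t$, and $\|\ell_i(t)\|\le64$ for $t\in[0,1]$.

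We claim that there is exactly one affine function $g(u,w)=\alpha^Tu+\beta w+\gamma$ with prescribed values $g(\ell_i(0))$ for $1\le i\le r+1$ and prescribed slopes of $g\circ\ell_i$ for $1\le i\le k$. These are $p$ linear conditions on $p$ coefficients, so it suffices to show that zero data force $g=0$.

The graph of $T_i$ is tangent to that of $\|u\|_2^2$ at $a^i$. For zero data, the polynomial $s\mapsto g(se^1,s^2)$ therefore has a double root at 4 and a root at 8. Its degree is at most two, so $\alpha_1=\beta=\gamma=0$. The remaining values give $\alpha_2=\dots=\alpha_r=0$, and the remaining slopes give $\alpha_{r+1}=\dots=\alpha_d=0$. This proves the claim.

Take $\psi$ and $m$ from Proposition 4. For $J\in\{1,\dots,q^r\}^k$, let $g_J$ be the affine function for which $g_J\circ\ell_i$ is the $J_i$-th affine piece of $\kappa\phi_r$ for $1\le i\le k$. If $p$ is odd, we also require $g_J(\ell_{r+1}(0))=\min m$.

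These $q^{rk}$ functions are distinct, and their coefficients are proportional to $\kappa$. Fix $\kappa$ so small that the absolute values of the coefficients of each $g_J$ sum to at most $1/400$. Then

$$|g_J(\ell_i(t))|\le(1+|t|)/2\qquad(i\in I,\ t\in\mathbb R).\tag{6}$$

Put $h_J(u,w):=u_1+g_J(u,w)$.

**Step 2: a degenerate configuration.** Let $E:=\{(\xi,\zeta):\zeta\ge\psi(\xi)\}$. Since $\psi$ has bounded lower level sets, $E$ is a pointed polyhedron and $\zeta\to\infty$ along each of its rays.

For $\theta\ge0$ and $1\le i\le k$, let $B_i(\theta)$ be a $d\times d$ matrix whose first column is $c^i$ and whose other columns are $\theta$ times the remaining unit vectors, in a fixed order. If $p$ is odd, let $B_{r+1}(\theta)$ be $\theta$ times the identity. Put $B_{-i}:=-B_i$. Define affine maps $\Lambda_i^\theta(\xi,\zeta):=(u,w,z)$ by

$$u=a^i+B_i(\theta)\xi,\qquad z=\operatorname{sgn}(i)\,u_1+\zeta,\qquad w=T_i(u)+\theta^2z.$$

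Let $H(\theta)$ be the set of affine functions $h$ whose slack $z-h(u,w)$ is nonnegative on all the sets $\Lambda_i^\theta(E)$, $i\in I$. Identifying $h$ with its coefficients makes $H(\theta)$ a polyhedron in $\mathbb R^p$. For each $i$ it has one inequality for every vertex of $E$ and one for every extreme direction of $E$. We call these vertex inequalities and direction inequalities. Their coefficients are polynomials in $\theta$.

Consider $h_J$ at $\theta=0$. Let $(\xi,\zeta)\in E$ and $t:=\xi_1$. Then $(u,w)=\ell_i(t)$ and $\zeta\ge m(t)\ge3|t|-3$.

For $i>0$ the slack is $\zeta-g_J(\ell_i(t))$. It is nonnegative, because $g_J\circ\ell_i$ is an affine piece or the minimum value of the convex function $m$. The slope of $g_J\circ\ell_i$ lies in $[-1,1]$, so the slack can vanish only if $t\in[0,1]$ and $\zeta=m(t)$.

For $i<0$ we have $u_1\le-4+|t|$. By (6), the slack is

$$\zeta-2u_1-g_J(\ell_i(t))\ge\zeta-\tfrac52|t|+\tfrac{15}2>0.$$

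In both cases the slack is at least $\zeta-\frac52|t|-\frac12\ge\zeta/6-3$. It therefore tends to infinity along every ray of $E$, and all direction inequalities are strict at $h_J$.

Thus $h_J\in H(0)$, and the only inequalities tight at $h_J$ are vertex inequalities with $i>0$ and $\xi_1\in[0,1]$. Moreover, for every constant $\delta>0$, the function $h_J-\delta$ satisfies all inequalities of $H(0)$ strictly.

Finally, $h_J$ is a vertex of $H(0)$. If $h_J\pm g\in H(0)$, then $g(\ell_i(t))=0$ whenever $i>0$ and $g_J(\ell_i(t))=m(t)$. For $i\le k$ this covers an interval of values of $t$. For odd $p$ it also covers the point $\ell_{r+1}(0)$. Step 1 gives $g=0$.

**Step 3: perturbation.** Choose a linear functional $\pi$ whose unique maximiser over $H(0)$ is $h_J$. Let $U$ be the cube of radius 1 centred at $h_J$. For every $\delta\in(0,1]$ we have $h_J-\delta\in H(\theta)\cap U$ once $\theta$ is small. Let $h_J^\theta$ be a vertex of $H(\theta)\cap U$ maximising $\pi$.

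As $\theta\to0$, every accumulation point of $h_J^\theta$ lies in $H(0)$ and has value at least $\pi(h_J-\delta)$ for all $\delta\in(0,1]$. Hence $h_J^\theta\to h_J$. In particular, for small $\theta$ it is interior to $U$ and is a vertex of $H(\theta)$.

There are finitely many indices $J$ and finitely many inequalities. For small $\theta>0$, the functions $h_J^\theta$ are therefore distinct and satisfy (i) with the upper sign. Also, every inequality tight at $h_J^\theta$ corresponds to one that is tight at $h_J$ for $\theta=0$.

At the vertex $h_J^\theta$, some $p$ tight inequalities are linearly independent. A vertex inequality $h(u,w)\le z$ has coefficient vector $(u,w,1)$. We thus obtain $p$ points

$$(u,w,z)=\Lambda_i^\theta(\xi,\zeta),\qquad z=h_J^\theta(u,w),\tag{7}$$

whose projections $(u,w)$ are affinely independent. For each of them, $i>0$ and $(\xi,\zeta)$ is a vertex of $E$ with $\xi_1\in[0,1]$.

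**Step 4: the functions $F$ and $G$.** For $\theta>0$ the matrices $B_i(\theta)$ are invertible. Put $\epsilon:=\theta^2$ and

$$\psi_i(u):=\operatorname{sgn}(i)\,u_1+\psi\big(B_i(\theta)^{-1}(u-a^i)\big),$$

$$F:=\max_{i\in I}(T_i+\epsilon\psi_i),\qquad G:=\max_{i\in I}(T_i+2\epsilon\psi_i).$$

The numbers of affine pieces are as claimed. Let $\mathcal H^+$ consist of the functions $h_J^\theta$.

To prove (ii), let $i$ attain the maximum defining $F(u)$. Then $(u,F(u),\psi_i(u))\in\Lambda_i^\theta(E)$ and $G(u)\ge F(u)+\epsilon\psi_i(u)$. Hence every $h\in H(\theta)$ satisfies

$$Z(u)\ge\psi_i(u)\ge h(u,F(u)).$$

To prove (iii), consider a point (7). It satisfies $(u,w)=\ell_i(\xi_1)+O(\theta)$, so $\|u-a^i\|_2\le1+O(\theta)$. For $j\ne i$ it follows that

$$T_i(u)-T_j(u)=\|u-a^j\|_2^2-\|u-a^i\|_2^2\ge8-O(\theta).$$

On the other hand, $\epsilon\psi_j(u)=O(\theta)$ for all $j\in I$, because $\psi$ is Lipschitz and $B_j(\theta)^{-1}=O(1/\theta)$. For small $\theta$, the index $i$ alone therefore attains both maxima in a neighbourhood of $u$. Since $\zeta=\psi(\xi)$, this gives $F(u)=w$ and $Z(u)=\psi_i(u)=z$.

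Near $(u,w)$, the epigraph of $F$ coincides with that of $T_i+\epsilon\psi_i$. The latter is the image of $E$ under the affine bijection $(\xi,\zeta)\mapsto(u,w)$, so $(u,w)$ is a vertex. Furthermore $z\ge4-\frac14-O(\theta)$ and $\|(u,w)\|\le64+O(\theta)$. Fixing a sufficiently small $\theta\in(0,1]$ proves (iii).

Finally, $T_{-i}(u)=T_i(-u)$ and $\psi_{-i}(u)=\psi_i(-u)$, so $F$ and $G$ are even. The functions $h(-u,w)$ with $h\in\mathcal H^+$ form the required set $\mathcal H^-$. □

### 6.3. *The lower bound for the dual algorithm*

We can now prove the main result.

**Theorem 3.** *For all $p\ge3$ and $q\ge2$ there is an explicit MOLP with $p$ objectives, $p$ variables and at most $p^2(q+5)$ constraints on which, for every $\mu$, every run of Algorithm 1 ends with a polyhedron that has at least $q^{\lfloor (p-1)^2/4\rfloor}$ vertices.*

*Proof.* **The instance.** With the data of Proposition 5, consider

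$$w\ge F(u),\tag{8}$$

$$w+\epsilon z\ge G(u),\qquad z\ge1,\qquad z\ge2\|(u,w)\|-130,\tag{9}$$

each written as a system of linear inequalities. Introduce coordinates

$$y_j:=u_j\ \ (j\le d),\qquad y_{p-1}:=w-L\sum_{j\le d}y_j,\qquad y_p:=z-L'\sum_{j<p}y_j.$$

For large $L$, the inequalities (8) have positive coefficients on $y_1,\dots,y_{p-1}$ and coefficient zero on $y_p$. The inequalities (9) all have a positive coefficient on $z$, as do the inequalities $z-h(u,w)\ge0$ for $h\in\mathcal H^+\cup\mathcal H^-$. Choose $L'$ so large that all of these have positive coefficients on every $y_j$.

Say that a solution of (8) and (9) lies *below* $h$ if $z\le h(u,w)$. For such a point, let $R:=\|(u,w)\|$. Property (i) gives

$$2R-130\le z\le R+(1+R)/200.$$

Hence $R\le131$ and $1\le z\le132$. No point lies below both some $h^+\in\mathcal H^+$ and some $h^-\in\mathcal H^-$, since averaging the two inequalities would give $z\le132/200<1$.

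The points lying below some $h$ form a bounded set. Add bounds

$$y_j\ge-L''\qquad(j=1,\dots,p)\tag{10}$$

that hold strictly on this set. Then (8)–(10) define the upper image $\mathcal P$ of an explicit MOLP. Including the last constraint of (3), the number of constraints is at most

$$4(r+1)\big(r(q+1)+3\big)+3p\le(p^2-1)(q+1)+9p+6\le p^2(q+5).$$

**Contact points are ray vertices.** A contact point satisfies (8) and (9) by (iii). It lies below its function $h$, so it also satisfies (10). We have $\mathcal P\subseteq\operatorname{epi}F\times\mathbb R$, and $(u,F(u))$ is a vertex of $\operatorname{epi}F$. The points of $\mathcal P$ over this vertex therefore form a face. This face is the half-line $z\ge Z(u)$, whose direction in the coordinates $y$ is $e^p$.

**Unbounded proper faces satisfy $z\ge h(u,w)$ for all $h$.** Such a face has a recession direction $e^j$, and some defining inequality is tight on the whole face. That inequality has coefficient zero on $y_j$, so it belongs to (8) or (10).

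In the first case $w=F(u)$ on the face. Then (9) and (ii) give $z\ge Z(u)\ge h(u,w)$. In the second case no point of the face lies below any $h$, by the choice of $L''$.

**The final polyhedron.** Consider any run, with final polyhedron $\mathcal S$. At least one of the two families, say $\mathcal H$, has no member below which $y^0$ lies. By Proposition 2, all later points $y^i$ lie on unbounded proper faces. Hence every point of the run satisfies $z\ge h(u,w)$ for every $h\in\mathcal H$.

Write this inequality as $\lambda^Ty\ge\gamma$ with $\lambda>0$ and $e^T\lambda=1$. Then

$$v^h:=(\lambda_1,\dots,\lambda_{p-1},\gamma)^T\in\mathcal S.$$

By Proposition 2, the $p$ contact points of $h$ occur in the run, and their cuts are tight at $v^h$. If these cuts are tight at a point $v$, then $\lambda(v)^Ty=v_p$ is a hyperplane through the contact points. These points are affinely independent and $e^T\lambda(v)=1$, so $v=v^h$. Thus $v^h$ is a vertex of $\mathcal S$. Distinct functions $h$ give distinct hyperplanes, so $\mathcal S$ has at least $q^{rk}$ vertices. □

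### 6.4. *The lower bound for the convex hull*

One may ask whether (2) can be replaced by a linear programme in objective space whose feasible set does not depend on $\mu$. That feasible set must be $\operatorname{conv}\mathcal P_N$, since a closed convex set is determined by its support function. The next theorem shows how many constraints it can require.

**Theorem 4.** *For all $p\ge3$ and $q\ge2$ there is an explicit MOLP with $p$ objectives and at most $p^2(q+5)$ constraints for which $\operatorname{conv}\mathcal P_N$ has at least $q^{\lfloor (p-1)^2/4\rfloor}$ facets.*

*Proof.* Take the data of Proposition 5, put $w':=w+\epsilon z$, and consider the constraints $w\ge F(u)$ and $w'\ge G(u)$. Let $h(u,w)=\alpha^Tu+\beta w+\gamma$ belong to $\mathcal H^+$. By (i), $|\beta|\le1/200$. The inequality $z\ge h(u,w)$ becomes

$$(1+\epsilon\beta)w-w'+\epsilon\alpha^Tu\le-\epsilon\gamma.\tag{11}$$

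By (ii), it holds whenever $w=F(u)$ and $w'\ge G(u)$.

This time use the coordinates

$$y_j:=u_j\ \ (j\le d),\qquad y_{p-1}:=w'-L\sum_{j\le d}y_j,\qquad y_p:=w-w'/2.$$

The left-hand side of (11) equals $(1+\epsilon\beta)y_p-\frac12(1-\epsilon\beta)w'+\epsilon\alpha^Tu$. For large $L$ we therefore have the following signs.

- The inequalities $w'\ge G(u)$ have positive coefficients on $y_1,\dots,y_{p-1}$ and coefficient zero on $y_p$.
- The inequalities $w\ge F(u)$ have positive coefficients on every $y_j$.
- For each $h\in\mathcal H^+$, the left-hand side of (11) is a form $\mu^Ty$ with $\mu_p>0$ and $\mu_j<0$ for $j<p$.

Add lower bounds on $y_1,\dots,y_{p-1}$ that hold at all contact points. Together with $w'\ge G(u)$, they define a pointed polyhedron $\mathcal Q\subseteq\mathbb R^{p-1}$. Then add a lower bound on $y_p$ that holds at all contact points and at the finitely many points with $w=F(u)$ over the vertices of $\mathcal Q$. This defines the upper image $\mathcal P$ of an explicit MOLP, and the constraint count in the proof of Theorem 3 remains an upper bound.

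Fix $h$ and its vector $\mu$, and let $y$ be an optimal vertex of (2). By Proposition 1, $y+\mathbb R_+e^p$ is an edge. The inequalities tight on this edge have rank $p-1$ and do not involve $y_p$, so $y$ lies over a vertex of $\mathcal Q$. As the lowest point of $\mathcal P$ over that vertex, it satisfies $w=F(u)$. Hence (11) holds at $y$, and by optimality it holds on $\operatorname{conv}\mathcal P_N$.

The contact points of $h$ lie in $\mathcal P$. They are non-dominated, because a constraint with only positive coefficients is tight at each of them. They are affinely independent and satisfy (11) with equality. We obtain $q^{rk}\ge2$ distinct faces of dimension $p-1$. Thus $\operatorname{conv}\mathcal P_N$ has dimension $p$ and these faces are facets. □

**Corollary 1.** *Fix $p\ge3$ and consider all MOLPs whose upper image has at most $N$ facets. The largest number of iterations in a run of Algorithm 1 is $\Theta(N^{\lfloor (p-1)/2\rfloor})$. The largest number of vertices of a polyhedron in such a run, and the largest number of facets of $\operatorname{conv}\mathcal P_N$, are both $\Theta(N^{\lfloor (p-1)^2/4\rfloor})$. The two bounds for Algorithm 1 remain the same if the most favourable run is chosen for each instance.*

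*Proof.* The upper bounds are Theorem 2. For the lower bounds take $q=\lfloor N/p^2\rfloor-5$ in Theorems 3 and 4. By Theorem 1, a polyhedron in $\mathbb R^p$ with $q^{rk}$ vertices needs $\Omega(q^r)$ inequalities, which gives the bound on the iterations. □

## 7. Comparison of the Algorithms

The growth in Theorem 3 is caused by the algorithm. The other two algorithms of [14] avoid it on the same instances.

**Proposition 6.** *Fix $p$ and consider an explicit MOLP with at most $N$ constraints. Suppose that the cuts from (4) use basic optimal dual solutions. Then every polyhedron of the brute force algorithm or the primal algorithm has $O(N^k)$ vertices. The brute force algorithm can be implemented with $O(N^{k+1}\log N)$ arithmetic operations.*

*Proof.* Problem (4) has an optimal solution with $x\in\mathcal P_N$, and hence with $e^Tx<b_0$. The multiplier of the last constraint of (3) therefore vanishes in every optimal dual solution. The corresponding face of the dual feasible set is parametrised by the multipliers $\eta$ of $Ax\ge b$ as the simplex

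$$\{\eta\ge0:e^TA^T\eta=1\}.$$

Its vertices have one nonzero entry, so every cut from (4) is a row of $Ay\ge b$. Threshold cuts are parallel, so only the strongest matters. Each polyhedron is thus defined by at most $N+p+1$ inequalities, and Theorem 1 applies.

The brute force algorithm adds at most $N$ cuts. After each cut, the vertices can be computed with $O(N^k+N\log N)$ operations [7]. Comparing them with the vertices already confirmed to lie in $\mathcal P$ takes $O(N^k\log N)$ operations. Each test (4) either adds a cut or confirms a new vertex of $\mathcal P$, so there are $O(N^k)$ tests. Each is a maximisation over the simplex above and takes $O(N)$ operations. □

Table 1 lists the exponents. For $p\ge5$ we have $rk\ge2k>k+1$. On the instances of Theorem 3, merely writing down the final vertex list of the dual algorithm therefore takes asymptotically more operations than the whole brute force algorithm.

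**Table 1.** Exponents of $N$ on the instances of Theorem 3.

| Number of objectives $p$ | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Vertices stored, brute force and primal (upper bound) | 1 | 2 | 2 | 3 | 3 | 4 | 5 |
| Iterations, dual (exact) | 1 | 1 | 2 | 2 | 3 | 3 | 4 |
| Vertices stored, dual (exact) | 1 | 2 | 4 | 6 | 9 | 12 | 20 |

Theorem 3 also applies when $p$ grows. For $q=2$ the instance has at most $7p^2$ constraints and hence at most $(7p^2)^p=2^{O(p\log p)}$ bases. Every run nevertheless stores at least $2^{\lfloor (p-1)^2/4\rfloor}$ vertices.

The vertices counted in Theorem 3 lie outside $W_D$, which suggests storing only the vertices in $W_D$. Theorem 3 does not cover this modification, but some runs still have a quadratic exponent. For $p\ge4$, append a zero objective to an instance with $p-1$ objectives. A run may begin by copying a run on the smaller instance inside the face $\lambda_p(v)=0$. This face lies in $W_D$, and it then has $\Omega(N^{\lfloor (p-2)^2/4\rfloor})$ vertices.

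The growth can be avoided by using the boundary reduction in primal space. The ray vertices with direction $e^j$ are the lowest points of $\mathcal P$ over the vertices of its projection along $e^j$. This projection is the upper image of the problem without objective $j$, and it has at most $N$ facets. Benson's algorithm with facet-defining cuts [9] enumerates its vertices while storing $O(N^r)$ of them. One further linear programme per vertex gives the ray vertices, which by Proposition 1 suffice for $\mu\not\le0$.

## 8. Conclusion

For fixed $p\ge3$ and $\mu\not\le0$, the vertices that can solve (2) are exactly the $O(N^{\lfloor (p-1)/2\rfloor})$ ray vertices. The dual algorithm finds them in a number of iterations bounded by the same power of $N$. In the worst case, however, the polyhedron it builds from them is as complicated as the upper bound theorem permits, with $\Theta(N^{\lfloor (p-1)^2/4\rfloor})$ vertices. No choice of starting point or order of the cuts prevents this. The convex hull of the non-dominated set has the same worst-case complexity.

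These are worst-case results and do not conflict with the good performance on random instances reported in [14]. Two questions remain open. The first is whether a version that stores only the vertices in $W_D$ can be forced to have a quadratic exponent in every run. The second is whether $2^{\Omega(p^2)}$ vertices can be forced with $O(p)$ constraints.

## References

[1] Amenta, N. and Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223:57–90.

[2] Avis, D., Bremner, D., and Seidel, R. (1997). How good are convex hull algorithms? *Computational Geometry*, 7:265–301.

[3] Benson, H. P. (1984). Optimization over the efficient set. *Journal of Mathematical Analysis and Applications*, 98(2):562–580.

[4] Black, A. E. and Xue, L. (2026). Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.

[5] Bökler, F. and Mutzel, P. (2015). Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. In *Algorithms – ESA 2015*, pages 288–299. Springer.

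[6] Bremner, D. (1999). Incremental convex hull algorithms are not output sensitive. *Discrete & Computational Geometry*, 21:57–68.

[7] Chazelle, B. (1993). An optimal convex hull algorithm in any fixed dimension. *Discrete & Computational Geometry*, 10:377–409.

[8] Conforti, M., Di Summa, M., and Faenza, Y. (2017). Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.

[9] Csirmaz, L. (2018). Inner approximation algorithm for solving linear multiobjective optimization problems. arXiv:1808.01786.

[10] Ehrgott, M., Löhne, A., and Shao, L. (2012). A dual variant of Benson's "outer approximation algorithm" for multiple objective linear programming. *Journal of Global Optimization*, 52(4):757–778.

[11] Ehrgott, M. and Tenfelde-Podehl, D. (2003). Computation of ideal and Nadir values and implications for their use in MCDM methods. *European Journal of Operational Research*, 151:119–139.

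[12] Hamel, A., Löhne, A., and Rudloff, B. (2014). Benson type algorithms for linear vector optimization and applications. *Journal of Global Optimization*, 59(4):811–836.

[13] Heyde, F. and Löhne, A. (2008). Geometric duality in multiple objective linear programming. *SIAM Journal on Optimization*, 19(2):836–845.

[14] Liu, Z. and Ehrgott, M. (2018). Primal and dual algorithms for optimization over the efficient set. *Optimization*, 67:1661–1686.

[15] McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184.

[16] Yamamoto, Y. (2002). Optimization over the efficient set: overview. *Journal of Global Optimization*, 22:285–317.

[17] Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.
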